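# Planning and Learning without a Clock: Polynomial Guarantees for Stationary Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

In a finite-horizon Markov decision process the best action depends on the time remaining, yet many agents never observe the time. We ask what this costs in planning and in learning. The known general guarantees are exponential in the number of states $S$. We prove polynomial ones that hold for every horizon. If the total reward lies in $[0,1]$ and the optimal value is $V^*$, then for every $\delta>0$ some deterministic stationary policy has value at least $(V^*)^{1+\delta}/\mathrm{poly}(S)$. A stationary policy of value $(V^*)^{11}/\mathrm{poly}(S)$ can be found in polynomial time. A power of $S$ is unavoidable, whatever exponent is placed on $V^*$. We then give a learning algorithm that runs one deterministic stationary policy per episode. It learns the trajectory distribution of every policy to accuracy $\varepsilon$ in $\mathrm{poly}(S,A)/\varepsilon^{2+\delta}$ episodes, with no dependence on the horizon.

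## 1 Introduction

Episodic reinforcement learning comes with a deadline, and optimal behavior changes as the deadline approaches. An agent that is behind schedule should take risks that it would otherwise avoid. In practice the time is often left out of the agent's input, so that its policy is *stationary* [Pardo et al., 2018]. Stationary policies also matter in theory, because their number does not grow with the horizon $H$. This made them the main tool in the first sample complexity bound independent of $H$ [Li et al., 2021].

The difficulty is that a stationary policy cannot react to delays. One can discount the rewards and use the resulting optimal policy, which is stationary. But under mild discounting that policy may arrive just too late, and under heavy discounting it may take so many risks that it almost never arrives. Li et al. [2021] bounded the loss from discounting by a factor $\exp(O(S\log S))$, and their learning algorithm needs $(SA)^{O(S)}$ episodes. Zhang et al. [2022] obtained a polynomial learning bound by changing the policy within an episode, and they name this change as a key ingredient. Three questions remain.

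- **Q.1.** *If some policy has non-negligible value, must a stationary policy have non-negligible value?*
- **Q.2.** *Can such a policy be computed efficiently?*
- **Q.3.** *Is polynomial, horizon-free learning possible when every episode is run with a single stationary policy?*

| | Earlier work | This paper |
|---|---|---|
| Value of a stationary policy | $V^*e^{-O(S\log S)}$, for $H=\Omega(S\log S)$ | $(V^*)^{1+\delta}/\mathrm{poly}(S)$ for all $H$ (Theorem 3). A power of $S$ is necessary (Theorem 1). |
| Horizon-free learning | $(SA)^{O(S)}/\varepsilon^5$ by enumerating stationary policies, and $\tilde O(S^9A^3/\varepsilon^2)$ with time-dependent policies | $\mathrm{poly}(S,A)/\varepsilon^{2+\delta}$ with one stationary policy per episode (Theorem 4) |

*Table 1: Guarantees for total reward in $[0,1]$. The degrees of our polynomials depend on $\delta$.*

**Paper Structure and Contributions.** We answer all three questions positively. Table 1 compares the results with earlier work.

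*The Value of Stationary Policies, Section 3:* Theorem 1 shows that no bound polynomial in $V^*$ alone can hold. Theorem 2 gives a polynomial-time algorithm whose guarantee is polynomial in $V^*$ and $1/S$. Its main idea is that whenever discounting fails, it exposes a shortcut, and the time saved on that shortcut pays for lateness elsewhere. Theorem 3 brings the exponent of $V^*$ arbitrarily close to one.

*Learning with Stationary Policies, Section 4:* Theorem 4 shows that data from stationary policies suffice to evaluate and optimize all history-dependent policies. The number of episodes is independent of $H$ and nearly optimal in $\varepsilon$.

**Related Work.** Jiang and Agarwal [2018] asked how sample complexity depends on the horizon. Wang et al. [2020] reduced the dependence to polylogarithmic, and Li et al. [2021] removed it. The exponential comparison in Table 1 is Corollary 4.7 of Li et al. Zhang et al. [2022] prove a constant-factor comparison in one special case, where the reward counts uses of a pair $(s,a)$ and the process starts at $s$. Lusena et al. [2001] study the complexity of finding stationary policies. Comparing adaptive with non-adaptive policies under a budget is also the subject of adaptivity gaps [Dean et al., 2008].

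Several of our tools are borrowed. Discounting and loop removal were used for finite horizons by Li et al. [2021] and Zhang et al. [2022]. Our learning algorithm tracks known transitions, following Brafman and Tennenholtz [2002] and Zhang et al. [2022]. Our Lemma 14 extends the latter's stability lemma from stationary policies to optimal values. We also use a randomized deadline [Carr, 1998], Lagrangian relaxation [Altman, 1999], and a shifting argument [Hochbaum and Maass, 1985].

## 2 Setup and Assumptions

### 2.1 Background

An MDP has $S$ states, $A$ actions, a transition kernel $P(s'\mid s,a)$, rewards $r(s,a)\in[0,1]$, an initial state $s_0$ and a horizon $H$. Neither $P$ nor $r$ depends on time. A random initial state can be handled by adding one state and one step.

The value of a policy is $\mathbb E\sum_{t=0}^{H-1}r(s_t,a_t)$. We write $V^*$ for its maximum over all history-dependent policies. Unless stated otherwise, *stationary* means deterministic and stationary. Logarithms are natural.

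We use one standard planning fact. In a finite MDP, the probability of eventually reaching a target is maximized by a stationary policy, which can be computed in polynomial time [Baier and Katoen, 2008, Section 10.6].

### 2.2 Assumptions on Rewards

We adopt the usual normalization of horizon-free learning.

**Assumption 1 (Bounded Total Reward).** Under every policy, $\sum_{t<H}r(s_t,a_t)\le1$ almost surely.

It matters that rewards do not depend on time. Take the path $0,1,\dots,n$ with moves between neighbors and a self-loop at $n$. Start at $0$, and reward only being at $0$ at time $2n+1$. The only successful trajectory goes out, loops once and returns. A randomized stationary policy follows it with probability at most $4^{-n}$.

## 3 The Value of Stationary Policies

We begin with a limit on what can be proved. The construction is in Appendix A.

**Theorem 1 (Lower Bound on the Loss).** *For every $C\ge1$ there is $c>0$ with the following property. For infinitely many $S$, there is a two-action MDP satisfying Assumption 1, with $V^*>0$, in which every randomized stationary policy has value at most $(V^*)^C S^{-c}$. There are also such MDPs with $V^*\ge0.9$ in which every randomized stationary policy has value $\exp(-\Omega(\sqrt{\log S}/\log\log S))$.*

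Any guarantee polynomial in $V^*$ must therefore lose a power of $S$. We now show that such a loss is enough.

### 3.1 A Polynomial-Time Method

**Theorem 2 (Efficient Planning).** *There is an absolute constant $C$ such that, under Assumption 1, a stationary policy of value at least $(V^*)^{11}/(2S)^C$ can be computed in polynomial time. The horizon may be given in binary.*

We first reduce to reaching a goal within a time budget polynomial in $S$ (Appendix D). An optimal time-dependent policy then provides a schedule, namely a range of useful arrival times for each relevant state. A *$\Delta$-shortcut* is a stationary policy that travels between two such states and gains $\Delta$ time units on the schedule, with non-negligible probability.

> **Algorithm 1: Shortcut Search** (definitions and parameters in Appendix B)
> 1. Compute the schedule, and start with a trivial shortcut.
> 2. Given a $\Delta$-shortcut from $s$ to $s'$, compute optimal discounted policies from $s_0$ to $s$ and from $s'$ to the goal. Choose the discount so that lateness beyond $\Delta/2$ is nearly worthless.
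> 3. If either policy gives a $(\Delta+1)$-shortcut, adopt it and return to step 2.
> 4. Otherwise, merge the two policies and the shortcut into one stationary policy.

If step 3 finds nothing, the discounted policies cannot draw their value from rare and very early arrivals. Each therefore arrives at most $\Delta/2$ late with good probability, and the shortcut covers both delays. Each new shortcut replaces the previous one, so losses do not accumulate over iterations.

### 3.2 A Near-Linear Guarantee

**Theorem 3 (Near-Linear Comparison).** *For every $\delta>0$ there is a constant $C_\delta$ such that, under Assumption 1, some stationary policy has value at least*
$$(V^*)^{1+\delta}/(2S)^{C_\delta}.$$

The proof, in Appendices C and D, cuts a successful trajectory into many segments. Most segments trade time for probability with one another at almost no loss. Algorithm 1 is needed on only a small fraction of them.

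## 4 Learning with Stationary Policies

Now suppose that $P$ is unknown. In each episode the learner chooses a stationary policy and observes its $H$-step trajectory.

**Theorem 4 (Horizon-Free Learning).** *Fix $\delta>0$. For $\varepsilon,\rho\in(0,1)$, Algorithm 2 uses at most*
$$(2SA)^{C_\delta}\,\varepsilon^{-2-\delta}\log(2/\rho)$$
*episodes and returns a kernel $\hat P$. With probability at least $1-\rho$, the trajectory distributions under $P$ and $\hat P$ are within total variation distance $\varepsilon$ for every history-dependent policy. A variant with $\varepsilon^{-12}$ in place of $\varepsilon^{-2-\delta}$ runs in time polynomial in $S,A,H,1/\varepsilon$ and $\log(1/\rho)$.*

Planning in $\hat P$ then gives a $2\varepsilon$-optimal policy for any trajectory utility with values in $[0,1]$. Estimating a single transition probability already takes $\Omega(\varepsilon^{-2})$ samples, so the exponent of $\varepsilon$ is nearly optimal.

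Call a triple $(s,a,s')$ *known* once it has occurred $K$ times. If this happens at the $\tau$-th use of $(s,a)$, give it weight $K/\tau$. Let $\bar P(\cdot\mid s,a)$ be proportional to the weights of the known successors. A pair with no known successor leads to a new absorbing state. An *$m$-alarm* on $(s,a)$ is an imaginary device that rings independently with probability $1/m$ at each use of $(s,a)$.

> **Algorithm 2: Stationary Exploration** (parameters $K,R,T,\eta$ in Appendix E)
> 1. Begin a phase by forming $\bar P$.
> 2. For each $(s,a)$, find the least $m=m(s,a)\in\{1,2,4,\dots\}$ such that no policy rings its $m$-alarm with probability above $\eta$ under $\bar P$.
> 3. For each pair with $m>1$, use Theorem 3 (or Theorem 2) to choose a stationary policy for ringing this alarm under $\bar P$. Run it for $T$ episodes.
> 4. If a new triple became known, begin another phase.
> 5. Otherwise, estimate each row with $m>1$ from its first $Rm$ samples in this phase. Fill the other rows arbitrarily and return the result.

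The alarm measures how often any policy can use a pair. The algorithm collects samples in proportion to that number, however large the horizon makes it.

## 5 Conclusion and Future Work

Stationary policies retain a polynomial share of any non-negligible value, and they suffice for polynomial, horizon-free learning.

Some quantitative questions remain. Our bound on $C_\delta$ grows exponentially in $\delta^{-1}\log(1/\delta)$, and we do not know the best exponent of $S$ for a given $\delta$. We have not shown that the policy of Theorem 3 can be computed efficiently. The dependence on $S$ and $A$ in Theorem 4 is worse than what is known for time-dependent exploration. It would also be useful to know whether $\mathrm{poly}(H)$ can replace $\mathrm{poly}(S)$ in Theorem 2, which would allow very large state spaces.

## A Lower Bound on the Loss, Proof of Theorem 1

**Environments.** Fix integers $g\ge8$ and $k\ge1$. A *block* has an entry state, an exit state and a nominal length. A block of height $0$, called a *leaf*, moves from entry to exit in one step, but has nominal length $T_0=2$.

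A block of height $h\ge1$ has junctions $1,\dots,g$ and $g-1$ children of height $h-1$.

- The entry leads to a uniformly random junction.
- At junction $i<g$, the action *enter* moves in one step to the entry of child $i$ with probability $e^{-1/g}$. Otherwise it moves to an absorbing failure state. The exit of child $i$ is junction $i+1$.
- The action *leave*, which is forced at junction $g$, leads to the exit of the block.

Give the entry offset $0$, junction $i$ offset $1+(i-1)(T_{h-1}+1)$, and the exit offset $T_h=2+(g-1)(T_{h-1}+1)$. Pad the moves from the entry and the *leave* moves with chains of states, so that their durations equal the differences of offsets.

The MDP is one block of height $k$, with $H=T_k$. Its exit pays reward $1$ and then leads to the absorbing state. A surviving trajectory reaches the exit at time $T_k$ minus the number of leaves it visits. So it is rewarded exactly when it visits at least one leaf. Since $T_k\le g^{2k}$, there are at most $g^{5k}$ states, and we pad to $S=g^{5k}$.

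**Optimal value.** Entering exactly one child at every level gives
$$V^*\ge\big((1-1/g)e^{-1/g}\big)^k\ge e^{-3k/g}.$$

**Stationary value.** Let $\phi(x)=x\log(1/x)$ and $\mu=(2g(2+\log g))^{-1/2}\le1/8$.

**Lemma 5.** *Let $1=x_0\ge x_1\ge\dots\ge x_j>0$, with $j<g$ and mean $\bar x$. Then*
$$\frac1{j+1}\sum_{n=0}^j\Big(\phi(x_n)-\frac{nx_n}{g}\Big)\le(1-\mu)\phi(\bar x).$$

*Proof.* The case $j=0$ is trivial. Otherwise let $u=\log(1/\bar x)\le\log g$, let $Q(n)=x_n/((j+1)\bar x)$, and let $q=Q(0)$. Write $D$ for the KL divergence of $Q$ from the uniform distribution. The left side equals $\bar x(u-D-\mathbb E_Q[n]/g)$, so we need $D+\mathbb E_Q[n]/g\ge\mu u$.

The divergence $D$ is the average of the nonnegative terms $y\log y-y+1$ over $y=x_n/\bar x$. Keeping only $n=0$ gives
$$D\ge q(u-1+e^{-u})\ge\frac{qu^2}{2+u}.$$
If $q>3/4$, then $e^u=q(j+1)>3/2$, and so $D\ge u/8$. If $q\le3/4$, then $Q(n)\le q$ gives
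$$\mathbb E_Q[n]\ge\sum_{t\ge1}(1-tq)_+\ge\frac{1-q}{2q}\ge\frac1{8q}.$$
The inequality of arithmetic and geometric means finishes this case. ∎

No decision state is visited twice, so a randomized stationary policy is a mixture of deterministic ones. Fix a deterministic one. For a block of height $h\ge1$, let $y$ be the probability of surviving it. Let $w$ be the probability of surviving it and visiting a leaf. We claim that
$$w\le\beta_h\phi(y),\qquad\beta_h=g(1-\mu)^{h-1}.$$

Fix a starting junction from which the policy enters $n$ consecutive children, and let $x$ be its survival probability. If $h=1$, then $x=e^{-n/g}$, and the success probability is at most $nx=g\phi(x)$. Averaging over junctions proves the claim, because $\phi$ is concave.

If $h>1$, let the children entered have parameters $(y_i,w_i)$, so that $x=e^{-n/g}\prod_i y_i$. By a union bound and induction, the success probability is at most
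$$x\sum_i\frac{w_i}{y_i}\le\beta_{h-1}\Big(\phi(x)-\frac{nx}g\Big).$$
Partition the junctions into intervals, each ending at its only *leave* junction. Apply Lemma 5 within each interval, and concavity across intervals. This proves the claim.

Since $\phi\le1/e$, every stationary policy has value at most $ge^{-\mu k}$. Given $C$, choose $g$ with $\mu\ge6C/g$. The value is then at most $g(V^*)^CS^{-\mu/(10\log g)}$, and the first statement follows for large $k$. For the second statement, take $g=30k$. ∎

## B Shortcut Search

We work with a *budget problem*. Each transition carries a random cost $d\in\{0,1\}$, drawn jointly with the next state. Let $F^\pi(s,s',c)$ be the probability that $\pi$, started at $s$, visits $s'$ at accumulated cost at most $c$. Let $F$ and $F^*$ be its maxima over stationary policies and over all policies.

Fix a goal $z\ne s_0$ and an integer budget $B\ge0$. Put $N=S(B+1)$ and $p=F^*(s_0,z,B)$, and assume $p>0$.

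**Proposition 6.** *A stationary $\pi$ with $F^\pi(s_0,z,B)\ge p^{11}/(24N)^{14}$ can be computed in time polynomial in $B$ and the input size.*

### B.1 Pruning and Merging

**Lemma 7 (Pruning).** *Consider a Markov chain on $n\ge2$ states with a fixed start. Suppose it reaches a target within a budget with probability $p>0$, and stop it on arrival. There is a set $X$ such that success without leaving $X$ has probability at least $p/e$. Conditional on this event, each element of $X$ is visited with probability at least $1/n$.*

*Proof.* Start with all states, and repeatedly delete one whose conditional probability is below $1/n$. The start is never deleted. So the success probability remains at least $(1-1/n)^{n-1}p\ge p/e$. ∎

**Lemma 8 (Merging).** *Given stationary $\pi_1$ and $\pi_2$, there is a stationary $\pi$ with*
$$F^\pi(s,s'',c+c')\ge\frac{F^{\pi_1}(s,s',c)\,F^{\pi_2}(s',s'',c')}{eS}.$$

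*Proof.* Assume $p_2=F^{\pi_2}(s',s'',c')>0$, and apply Lemma 7 to $\pi_2$. Costs are nonnegative. So by the strong Markov property, from every state of $X$ the policy $\pi_2$ reaches $s''$ inside $X$, at cost at most $c'$, with probability at least $p_2/(eS)$.

Let $\pi$ equal $\pi_2$ on $X$ and $\pi_1$ elsewhere. Since $s'\in X$, it enters $X$ at cost at most $c$ with probability at least $F^{\pi_1}(s,s',c)$. ∎

### B.2 Schedules and Shortcuts

A *node* is a pair $(s,t)$, where $t\in\{0,\dots,B\}$ is the cost spent so far. Let $\sigma$ be an optimal policy that depends only on the node. Apply Lemma 7 to its chain on nodes, and put $\theta=p/(3N)$. Every node of the resulting set $X$ has two properties:

1. From $(s_0,0)$, the policy $\sigma$ reaches it inside $X$ with probability at least $\theta$.
2. From it, $\sigma$ reaches $z$ inside $X$ with probability at least $\theta$.

Call $s$ *marked* if $(s,t)\in X$ for some $t$. Let $t^-(s)$ and $t^+(s)$ be the least and greatest such $t$. A transition from $s$ to $s'$ with cost $d$ is *allowed* if both states are marked and
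$$t^-(s')\le t^+(s)+d.$$
Every transition of $\sigma$ between nodes of $X$ is allowed.

A *$\Delta$-shortcut of probability $q$* consists of marked states $s,s'$ and a stationary $\pi$ with
$$F^\pi\big(s,s',\,t^+(s')-t^-(s)-\Delta\big)\ge q.$$
Let $\Delta_0=\max_s(t^+(s)-t^-(s))$. For $\Delta\le\Delta_0$, taking $s=s'$ gives a shortcut of probability one. For $\Delta>B$, no shortcut has positive probability.

**Lemma 9 (Early Arrivals).** *Let $\Delta\ge\Delta_0$ be an integer and let $\pi$ be stationary. Let $q$ be the largest probability of a $(\Delta+1)$-shortcut that uses $\pi$. For marked $u,u'$ and an integer $n\ge1$, the probability that $\pi$ goes from $u$ to $u'$ by allowed transitions, at cost less than $t^+(u')-t^-(u)-n\Delta$, is at most $(Sq)^n$.*

*Proof.* Cut the trajectory into consecutive windows. A window that starts at $s$ ends as soon as its cost $c$ and its current state $s'$ satisfy
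$$t^+(s')-t^-(s)-c>\Delta.$$
This takes at least one step, because $\Delta\ge\Delta_0$. By a union bound over $s'$, each window is completed with conditional probability at most $Sq$.

Suppose a completed window ends with an allowed step from $s''$ to $s'$ of cost $d$. The window had not ended at $s''$, so
$$t^-(s')-t^-(s)-c\le t^+(s'')-t^-(s)-(c-d)\le\Delta.$$
The final unfinished window, which may be empty, satisfies $t^+(u')-t^-(s)-c\le\Delta$. Summing these inequalities, a trajectory with $j$ completed windows has cost at least $t^+(u')-t^-(u)-(j+1)\Delta$. The event in the lemma therefore requires $j\ge n$. ∎

Put $\kappa=8/\theta$. Given $\Delta$, choose $\gamma\in(0,1)$ with
$$1/\kappa\le\gamma^{\lfloor\Delta/2\rfloor+1}\le2/\kappa.$$
For a trajectory from $u$, let $Z$ be its cost on first reaching $u'$. Set $Z=\infty$ if it never arrives, or if it first uses a transition that is not allowed. Maximizing $\mathbb E\gamma^Z$ is a reachability problem in which each unit of cost causes failure with probability $1-\gamma$. It therefore has an efficiently computable stationary maximizer.

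**Lemma 10 (Discounting Succeeds or Finds a Shortcut).** *Let $\Delta\ge\Delta_0$ and $c\le t^+(u')-t^-(u)$ be integers. Suppose some policy goes from $u$ to $u'$ by allowed transitions, at cost at most $c$, with probability at least $\theta$. Let $\pi$ be a stationary maximizer of $\mathbb E\gamma^Z$. Then either $\pi$ gives a $(\Delta+1)$-shortcut of probability $\kappa^{-5}/S$, or*
$$F^\pi(u,u',c+\lfloor\Delta/2\rfloor)\ge\kappa^{-3}.$$

*Proof.* Suppose there is no such shortcut, and let $Y=c-Z$. By optimality, $\mathbb E\gamma^{-Y}\ge\theta=8/\kappa$.

Trajectories with $Y<-\lfloor\Delta/2\rfloor$ contribute at most $2/\kappa$ to this expectation. Since $\gamma^{-\Delta}\le\kappa^2$, Lemma 9 bounds the contribution of $Y>\Delta$ by
$$\sum_{n\ge1}\kappa^{2(n+1)}\kappa^{-5n}\le2/\kappa.$$
(If $\Delta=0$, letting $n\to\infty$ in Lemma 9 shows that $Y>0$ has probability zero.)

The remaining trajectories contribute at least $4/\kappa$, and each has weight at most $\kappa^2$. Their probability is therefore at least $\kappa^{-3}$. ∎

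### B.3 Proof of Proposition 6

Maintain a $\Delta$-shortcut from $s$ to $s'$ of probability $\kappa^{-5}/S$, starting with $\Delta=\Delta_0$. Apply Lemma 10 with
$$(u,u',c)=(s_0,s,t^-(s))\qquad\text{and}\qquad(u,u',c)=(s',z,t^+(z)-t^+(s')).$$
Its hypotheses hold by properties 1 and 2, together with $t^-(s_0)=0$. If either application gives a $(\Delta+1)$-shortcut, adopt it and repeat. This happens at most $B$ times.

On termination we have three stationary policies. Their budgets sum to
$$\big(t^-(s)+\lfloor\Delta/2\rfloor\big)+\big(t^+(s')-t^-(s)-\Delta\big)+\big(t^+(z)-t^+(s')+\lfloor\Delta/2\rfloor\big)\le B.$$
Two applications of Lemma 8 give success probability at least $\kappa^{-11}/(e^2S^3)\ge p^{11}/(24N)^{14}$.

All probabilities used are solutions of linear systems of size $O(N)$. A suitable rational $\gamma$ is found by bisection. The procedure therefore takes polynomial time. ∎

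## C Reducing the Exponent

**Proposition 11.** *For every $\delta>0$ there is $C_\delta$ with $F(s_0,z,B)\ge p^{1+\delta}(24N)^{-C_\delta}$.*

*Proof.* Fix an integer $D\ge8$, and put
$$L=\log(1/p),\qquad\ell=\log(24N),\qquad k=D^{2D+1},\qquad\Lambda=L/k.$$
Let $C_1$ and then $C_2$ be sufficiently large absolute constants. If $L\le C_2k^4\ell$, Proposition 6 gives $-\log F=O(k^4\ell)$, which suffices. Otherwise $\nu=C_1(\ell+\log L)$ satisfies $3\ell\le\nu\le\Lambda/k$.

We will show that $-\log F\le L+O(L/D)$, with an absolute implied constant. Taking $D$ of order $1/\delta$ then proves the proposition. Below, the *loss* of a policy means minus the logarithm of its success probability.

**Cutting the trajectory.** Let $W(x)$ be the success probability of $\sigma$ from node $x$. On a successful trajectory, put $w_0=(s_0,0)$. Let $w_j$ be the first node after $w_{j-1}$ that either has state $z$ or satisfies $W(w_j)>e^\Lambda W(w_{j-1})$. Let $u_j$ be its predecessor on the trajectory.

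Since $W\le1$, there are at most $k$ rounds. Some fixed sequence $(u_j,w_j)_j$ therefore occurs with probability at least $pe^{-2k\ell}$.

Let $h_j$ be the probability that $\sigma$ reaches $u_j$ from $w_{j-1}$. Let $h_j'$ be the probability that it reaches $w_j$ from $u_j$ with no cost before the last step. By the strong Markov property,
$$\prod_jh_jh_j'\ge pe^{-2k\ell}.\tag{1}$$
Also $h_j\le W(w_{j-1})/W(u_j)$ and $h_j'\le W(u_j)/W(w_j)$. These upper bounds have product $p$, so each is tight within a factor $e^{2k\ell}$. As $W(u_j)\le e^\Lambda W(w_{j-1})$, we get $h_j\ge e^{-2\Lambda}$.

While the accumulated cost is constant, $\sigma$ acts as a stationary policy. So the *link* from $u_j$ to $w_j$ has a stationary policy with success probability at least $h_j'$.

Treat the *segment* from $w_{j-1}$ to $u_j$ as its own budget problem. Discard it if its endpoints have the same state. Otherwise, build its schedule as in Appendix B.2. Let $c_j$ be the value of $t^+$ at its goal, which is at most its budget. Put $L_j=1+\log(1/h_j)\le3\Lambda$. Some policy completes the segment by allowed transitions, at cost at most $c_j$, with loss at most $L_j$. The parameter $\theta$ of the segment is at least $e^{-3\Lambda}$.

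**Two options for each segment.** Let $I_j(c)$ be the least loss of a stationary policy that completes segment $j$ by allowed transitions at cost at most $c$. This function is nonnegative and non-increasing. It is finite at $c_j$, since removing the loops from a successful path leaves a path that a stationary policy can follow.

We claim that the lower convex envelope of $I_j$ at $c_j$ is below $f=L_j+\nu-1$. If not, there is $\lambda\ge0$ with
$$I_j(c)\ge f-\lambda(c-c_j)\qquad\text{for all }c.$$
A stationary maximizer of $\mathbb E[e^{\lambda(c_j-Z)};Z<\infty]$ attains at least $e^{-L_j}$. Costs $Z\le c_j$ contribute at most $(B+1)e^{-f}$ to this expectation. For each integer $i\ge1$, costs $Z>c_j$ with $i-1\le\lambda(Z-c_j)<i$ have probability at most $\min(1,e^{i-f})$ and weight at most $e^{1-i}$. Hence
$$e^{-L_j}\le\big(B+1+e(f+2)\big)e^{-f}.$$
This contradicts the choice of $\nu$.

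There are therefore integers $c_j^-\le c_j\le c_j^+$ and a number $\alpha_j\in[0,1]$ such that $J_j:=I_j(c_j^-)$ is finite and
$$\alpha_jc_j^-+(1-\alpha_j)c_j^+=c_j,\qquad\alpha_jJ_j+(1-\alpha_j)I_j(c_j^+)\le L_j+\nu\le4\Lambda.\tag{2}$$

**Using part of an option.** Put $x_j=c_j-c_j^-$. For every integer $n\ge1$, segment $j$ has a stationary policy with
$$\text{budget at most }c_j-x_j/n\quad\text{and}\quad\text{loss at most }J_j/n+O(\Lambda).\tag{3}$$
If $x_j=0$, this is Proposition 6. Otherwise let $\Delta+1=\lceil x_j/n\rceil$, so that $n\Delta<x_j$. There is a $(\Delta+1)$-shortcut of probability $e^{-J_j/n}/S$. This is trivial if $\Delta<\Delta_0$, and follows from Lemma 9 otherwise.

Let the shortcut go from $s$ to $s'$. By properties 1 and 2 and Proposition 6, stationary policies reach $s$ with budget $t^-(s)$, and finish from $s'$ with budget $c_j-t^+(s')$. Each has loss $O(\Lambda)$. Lemma 8 now gives (3).

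**Rounding.** The intervals $[m\Lambda/D,\,Dm\Lambda)$ for $m=D^2,D^4,\dots,D^{2D}$ are disjoint. Choose $m$ so that its interval contains $J_j$ for at most $k/D$ segments. Apply Proposition 6 to those segments, at total loss $O(L/D)$.

Divide the other segments into at most $k/m$ groups of size at most $m$. In each group, optimize the numbers $\alpha_j\in[0,1]$ again. Minimize the sum of the mixed losses in (2), subject to the mixed budgets summing to at most $\sum_jc_j$. This linear program has value at most $\sum_j(L_j+\nu)\le4m\Lambda$. It has one constraint besides the bounds on the variables, so some optimum has at most one fractional $\alpha_j$.

For integral variables, use the corresponding option. For the fractional variable there are two cases.

- If $J_j<m\Lambda/D$, round $\alpha_j$ up to $1$. The budget does not increase, and the loss increases by at most $m\Lambda/D$.
- If $J_j\ge Dm\Lambda$, then $\alpha_jJ_j\le4m\Lambda$ gives $\alpha_j\le4/D\le1/2$. Apply (3) with $n=\lfloor1/\alpha_j\rfloor$. The budget is at most $c_j-\alpha_jx_j$, which is within the mixed budget. The loss is at most $\alpha_jJ_j(1+2\alpha_j)+O(\Lambda)\le\alpha_jJ_j+O(m\Lambda/D)$.

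Rounding thus adds $O(L/D)$ over all groups. The budgets of all segments and links sum to at most $B$. Merge them in order with Lemma 8, which adds at most $2k\ell$ to the loss. By (1) and (2), the total loss is at most
$$L+O(k\ell+k\nu+L/D)=L+O(L/D).\qquad∎$$

## D Removing the Horizon, Proofs of Theorems 2 and 3

**Lemma 12.** *Let $\tau$ be the hitting time of a state in a Markov chain with $S$ states. For $t>S$,*
$$(t-S)\Pr(\tau=t)\le S\Pr(\tau<t).$$

*Proof.* On a path with $\tau=t$, at least $t-S$ of the first $t$ positions repeat an earlier state. Choose such a position, and remove the loop from the first visit of that state up to this position. The result is a path with $\tau<t$, a state, and a closed walk at that state whose length is determined by $t$ and the shorter path.

These three objects determine the original path and the chosen position. There are at most $S$ choices of state, and the closed walks of a given length at a given state have total probability at most one. ∎

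**Lemma 13.** *Consider reaching $z$ within $H$ steps, with optimal probability $p^*$. There is a budget problem on the same states and actions with $B\le16S^2$, $F^*(s_0,z,B)\ge p^*/2$, and $F^\pi(s_0,z,B)\le5\Pr^\pi(\tau\le H)$ for every stationary $\pi$.*

*Proof.* If $H\le16S^2$, use unit costs and $B=H$. Otherwise let $B=16S^2$, and give each step an independent Bernoulli cost of mean $B/H$. An integer mean of a binomial distribution is also a median [Kaas and Buhrman, 1980]. Hence $F^*\ge p^*/2$.

Fix a stationary $\pi$, and let $G=\Pr^\pi(\tau\le H)$. Since $H\ge2S$, Lemma 12 and induction give
$$\Pr{}^\pi(\tau=H+j)\le(2S/H)\,e^{2Sj/H}\,G\qquad(j\ge1).$$
Chernoff's bound with $\lambda=1/(4S)$ gives
$$\Pr\big(\mathrm{Bin}(H+j,B/H)\le B\big)\le e^{\lambda B-(1+j/H)B(\lambda-\lambda^2/2)}\le e^{1/2-3Sj/H}.$$
Multiplying these bounds and summing over $j$ yields $F^\pi\le(1+2\sqrt e)G\le5G$. ∎

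*Proof of Theorems 2 and 3.* Add a goal $z$. After each use of $(s,a)$, move to $z$ with probability $r(s,a)$, and otherwise follow $P$. A policy of value $V$ reaches $z$ within $H$ steps with probability $\mathbb E[1-\prod_t(1-r(s_t,a_t))]$. By Assumption 1, this lies in $[V/2,V]$.

Lemma 13 now gives a budget problem with $p\ge V^*/4$ and $N\le17(S+1)^3$. Every stationary $\pi$ has value at least $F^\pi/5$ in the original MDP. Apply Proposition 6 for Theorem 2, and Proposition 11 for Theorem 3. ∎

This argument proves both theorems for the probability of reaching a goal within $H$ steps as well. We use that form below.

## E Sample Complexity, Proof of Theorem 4

### E.1 Stability of Optimal Values

**Lemma 14.** *Let $P,P'$ be kernels on $n$ states with $|P-P'|\le\xi\min(P,P')$ entrywise. Their optimal probabilities of reaching a goal within $H$ steps differ by a factor of at most $e^{2n\xi}$. The same holds for any fixed stationary policy.*

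*Proof.* Let $v(u)$ be the optimal probability under $(1-u)P+uP'$. This is a maximum of finitely many polynomials. So for almost every $u$, its derivative equals that of the value of a policy optimal at $u$. Choose one that is optimal from every state and time.

Let $W_j(s)$ be the optimal probability from $s$ with $j$ steps left. Then $M_t=W_{H-t}(s_t)$, stopped at the goal, is a martingale. Since the rows of $P'-P$ sum to zero, differentiation gives
$$|v'(u)|\le\xi\sum_t\mathbb E|M_{t+1}-M_t|=2\xi\sum_t\mathbb E(M_{t+1}-M_t)_+.$$
The function $W_j(s)$ is non-decreasing in $j$. So, given the history through time $t+1$, the probability of succeeding after a return to $s_t$ is at most $M_t$. Hence $(M_{t+1}-M_t)_+$ is at most the conditional probability of succeeding without such a return.

A successful trajectory has at most $n$ last visits. Thus $|v'(u)|\le2n\xi v(u)$, and integration proves the first claim. A fixed stationary policy is the special case of one action. ∎

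### E.2 Parameters and Concentration

For a large absolute constant $C$, set
$$\iota=\log\frac{7S^4A^2}\rho,\qquad K=\lceil CS^2\iota\rceil,\qquad\eta=\frac\varepsilon{8SA},\qquad R=\Big\lceil4SK+\frac{36S\iota}\varepsilon\Big\rceil.$$
Let $\zeta$ be the success probability guaranteed by Theorem 3 for $S+2$ states and optimal probability $\eta/2$. Set $T=\lceil16(R+S^2AK)/\zeta\rceil$. In step 5, take $\hat P(s'\mid s,a)$ proportional to $\iota$ plus the count of $s'$.

There are at most $S^2A+1$ phases, each with at most $SAT$ episodes. This gives the stated number of episodes. Using Theorem 2 instead gives the efficient variant, because step 2 is dynamic programming and $m\le2H/\eta$.

Think of the successors of each pair as being read from an infinite i.i.d. list. We need three families of events.

**Weights are accurate.** By Chernoff's bound, each triple of positive probability has
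$$e^{-1/(24S)}\le\frac{K/\tau}{P(s'\mid s,a)}\le e^{1/(24S)}\tag{4}$$
except with probability $e^{-\iota}$. Here $\tau$ is the position of its $K$-th occurrence in the list.

In each phase, let $\tilde P$ be $P$ conditioned on the successors known at the start of the phase, with the same absorbing state as $\bar P$. Ringing an alarm is a reachability problem with $S+2$ states. By (4), Lemma 14 applies with $\xi=1/(11S)$. So both optimal and stationary ringing probabilities under $\tilde P$ and $\bar P$ agree within a factor of two.

**Enough samples are collected.** Suppose $m=m(s,a)>1$. Halving the rate of an alarm at most halves its ringing probability. By minimality of $m$, some policy rings the $m$-alarm with probability at least $\eta/2$ under $\bar P$. The chosen stationary policy therefore rings it with probability at least $\zeta/2$ under $\tilde P$. If $U$ counts its uses of $(s,a)$, then
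$$\mathbb E_{\tilde P}\min(U/m,1)\ge\zeta/2.$$
Couple each real episode with a run of $\tilde P$, so that they agree until the first unknown transition. By Chernoff's bound, the $T$ values of $\min(U/m,1)$ sum to at least $R+S^2AK$, except with probability $e^{-\iota}$. In the final phase, fewer than $S^2AK$ episodes contain an unknown transition. That phase thus yields at least $Rm$ real samples of $(s,a)$.

**Rows are accurate.** In each phase, $n=Rm$ is fixed before sampling begins. Let $f_i$ be the frequency of successor $i$ among the next $n$ entries of the list, and let $P_i$ be its probability. Chernoff's bound, with $\mathrm{kl}(f_i,P_i)\ge(\sqrt{f_i}-\sqrt{P_i})^2$, gives $|\sqrt{f_i}-\sqrt{P_i}|\le\sqrt{\iota/n}$ except with probability $2e^{-\iota}$.

Put $y_i=f_i+\iota/n$. Then $|\sqrt{y_i}-\sqrt{P_i}|\le2\sqrt{\iota/n}$ and $\sqrt{P_i}\le2\sqrt{y_i}$. Using $\log x\le x-1$,
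$$\mathrm{KL}\big(P(\cdot\mid s,a)\,\|\,\hat P(\cdot\mid s,a)\big)\le\sum_i\frac{(P_i-y_i)^2}{y_i}\le\frac{36S\iota}{Rm}.\tag{5}$$

A union bound over phases and triples shows that all these events hold with probability at least $1-\rho$.

### E.3 Accuracy for Every Policy

Fix the outcome of the algorithm on this event, and fix any history-dependent policy. Attach the $m(s,a)$-alarm of the final phase to every pair. Stop the process at the first ring, before the corresponding transition.

Under $P$, let $\beta_{sa}$ be the probability of stopping at $(s,a)$, and let $\beta=\sum_{s,a}\beta_{sa}$. The expected number of completed uses of $(s,a)$ is $(m(s,a)-1)\beta_{sa}$. In particular, rows with $m=1$ are never used.

If $m>1$, each unknown successor has $\tau>Rm$. By (4), the unknown successors have total probability at most $2SK/(Rm)$. So the stopped process takes an unknown transition with probability at most $(2SK/R)\beta\le\beta/2$.

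Until such a transition, the process agrees with a run of $\tilde P$, where each alarm rings with probability at most $2\eta$. Therefore
$$\beta\le2SA\eta+\beta/2,\qquad\text{and so}\qquad\beta\le\varepsilon/2.$$

By the chain rule and (5), the KL divergence between the stopped processes under $P$ and $\hat P$ is at most $36S\iota\beta/R\le\varepsilon^2/2$. By Pinsker's inequality, they can be coupled to agree except with probability $\varepsilon/2$. If they agree and no alarm rings, the full trajectories agree. The total variation distance is thus at most $\varepsilon/2+\beta\le\varepsilon$. ∎
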